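\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}

\begin{document}

\title{The Price of a Better Deal: Size Lower Bounds and Matching Relaxations for Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most convex methods for low-rank tensor recovery minimize matrix nuclear norms, often after introducing latent variables. Mu, Huang, Wright and Goldfarb recovered $K$-way tensors of length $n$ and Tucker rank $r$ in this way from $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$ Gaussian measurements, and asked for better relaxations. We show what an improvement costs. Consider any norm obtained by minimizing the nuclear norm of a $d\times d$ matrix under linear constraints. If $\log d\lesssim n/r$, it needs $\Omega\bigl(r^{\lfloor K/2\rfloor}(n/\log d)^{\lceil K/2\rceil}\bigr)$ Gaussian measurements to do appreciably better than the zero estimate, and as many random entries for exact completion. Any polynomial saving therefore requires size $\exp(n^{\Omega(1)})$.

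For odd $K$ and fixed $r$, a new relaxation attains this trade-off for Gaussian measurements, up to powers of $\log n$, down to $n^{K/2}$ measurements. In order three, size $\exp(n^{1/4+o(1)})$ is necessary and sufficient to reach the $n^{3/2}$ scale of sum-of-squares methods. We also determine the sample complexity of the best Schatten-$p$ penalty of a linear image of the tensor. At fixed rank it is $O(n)$ exactly when $p\le 2/3$, for every $K\ge3$.
\end{abstract}

\section{Introduction}

Videos, hyperspectral images and higher moments of random vectors are all arrays with several indices. Such arrays are often close to having low rank \cite{KB}, and one would like to reconstruct them from about as many observations as they have parameters. For matrices, nuclear norm minimization achieves this \cite{RFP,CRPW}. The usual approach to a tensor is to turn it into one or more matrices and apply the same tool.

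We observe $\G[X_0]\in\R^m$, where $X_0\in(\R^n)^{\otimes K}$, $K\ge3$, and $\G$ is linear. Write
$$N=n^K,\qquad k=\lceil K/2\rceil .$$
For $S\subseteq[K]$, the unfolding $X_S$ is the matrix whose rows are indexed by the modes in $S$. For $r\le n$, let $\mathfrak T_r$ be the set of tensors whose single-mode unfoldings all have rank at most $r$. Its elements have $O(r^K+nrK)$ parameters. Mu, Huang, Wright and Goldfarb \cite{MHWG} proved that the sum of the nuclear norms of these unfoldings needs $\Omega(rn^{K-1})$ Gaussian measurements. Their \emph{square norm}, the nuclear norm of a balanced unfolding, needs $O(r^{K-k}n^k)$. This is far above the parameter count, and for $K=3$ it is no gain at all. They asked for better convex relaxations.

Many of the later proposals again use matrix nuclear norms. Latent norms split the tensor into unknown summands and penalize a different unfolding of each \cite{TS}. Tubal norms first apply a transform \cite{LFLY}. The lower bounds of \cite{OJFEH,MHWG,KSJ} compare a combination of given norms with its ingredients. They leave open what a new transform or a new set of latent variables could achieve. The question has force because other convex programs do better. For $K=3$, sum-of-squares relaxations of polynomial size complete incoherent tensors of bounded rank from $n^{3/2}\,\mathrm{polylog}\,n$ entries, approximately in general \cite{BM} and exactly for orthogonal components \cite{PS}.

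We treat all nuclear norm constructions at once. Section \ref{sec:lower} allows arbitrary latent variables and arbitrary homogeneous linear constraints on a $d\times d$ matrix. It shows that no such program improves on the square norm by more than a power of $\log d$, even for very rough recovery. The bound assumes no symmetry and no hardness conjecture. Section \ref{sec:upper} shows that the power is the right one for odd $K$. For fixed $r$ and $C\log n\le\log d\le n^{1/(K+1)}$, the best program of size $d$ reaches a constant relative error with
$$(n/\log d)^{(K+1)/2}$$
measurements, up to powers of $\log n$. This is a two-sided trade-off between computation and data, of the kind proposed in \cite{CJ}, for a whole class of convex programs. Section \ref{sec:completion} extends the lower bound to exact completion. Section \ref{sec:nonconvex} asks how much convexity must be given up if one uses no latent variables.

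Our lower bounds have an algebraic relative in the barrier of Efremenko, Garg, Oliveira and Wigderson \cite{EGOW}: the rank of a linear image of a tensor cannot certify tensor rank above $2^Kn^{\lfloor K/2\rfloor}$. Size lower bounds for general semidefinite lifts \cite{LRS} concern worst-case combinatorial problems, and a bound for all semidefinite programs could not give our exponent for $K=3$. Our methods come from the theory of noncommutative Khintchine inequalities \cite{LPP,HP,HM,PR,Cad}, from the projection argument behind $K$-convexity \cite{Pis}, and from conic integral geometry \cite{ALMT}. Our relaxation starts from the symmetric tensor power matrices used for tensor PCA \cite{Has,WEM} and from the partial transposition used in \cite{HSS,BM}. Its new ingredient is a resolvent identity that combines the two.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_p$ the Schatten $p$-(quasi)norm, so that $\|\cdot\|_1=\|\cdot\|_*$. For matrices $A_1,\dots,A_N$ we write $A(x)=\sum_e x_eA_e$. A Gaussian operator has i.i.d.\ standard normal entries, and $m\ge1$. Constants $c,C>0$ depend only on $K$ unless we say otherwise.

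\section{Convexification: Latent Variables?}\label{sec:lower}

We first describe the class of regularizers.

\begin{definition}\label{def:program}
A \emph{nuclear norm program of size $d$} is a norm on $\R^N$ of the form
\begin{equation}
f(x)=\min\{\|M\|_*\;:\;M\in E,\ \Pi M=x\},
\end{equation}
where $E\subseteq\R^{d\times d}$ is a linear subspace and $\Pi:E\to\R^N$ is linear and onto.
\end{definition}

Block diagonal matrices show that the class is closed under weighted sums and infimal convolutions, with sizes adding. It contains the $\ell_1$ and group norms, their analysis and synthesis versions, and the overlapped, latent, tubal and square nuclear norms. It also contains weight decay in any wide two-layer parametrization: if $b$ is bilinear on $\R^d\times\R^d$ and its values span $\R^N$, then
$$\min\Bigl\{\tfrac12\sum_{j=1}^d(|u_j|^2+|v_j|^2)\;:\;\sum_{j=1}^d b(u_j,v_j)=x\Bigr\}$$
is a program of size $d$. Given $f$, chosen independently of $\G$, we solve
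\begin{equation}\label{eq:recover}
\text{minimize}\quad f(X)\quad\text{subject to}\quad\G[X]=\G[X_0].
\end{equation}

Our test signals are the random tensors
\begin{equation}\label{eq:model}
X_0=\mathcal C\times_1U_1\times_2\cdots\times_KU_K,
\end{equation}
where the $U_i$ are independent $n\times r$ standard Gaussian matrices and $\mathcal C\in(\R^r)^{\otimes K}$ is a fixed core with $|\mathcal C|=1$. We use two cores.
\begin{itemize}
\item In the \emph{Tucker model}, $\|\mathcal C_S\|\le2^{K+2}r^{-|S|/2}$ whenever $|S|\le K/2$. Such cores exist (Appendix \ref{app:lower}). We set $m_\square=r^{K-k}n^k$.
\item In the \emph{CP model}, $\mathcal C$ is diagonal with entries $r^{-1/2}$, so $X_0$ has CP rank at most $r$. We set $m_\square=rn^k$.
\end{itemize}
In both cases the square norm succeeds with $Cm_\square$ measurements \cite[Theorem 6]{MHWG}. Put
\begin{equation}
\ell=\lceil\log 2d\rceil,\qquad m_\ell=\min\{m_\square/\ell^k,\ (n/\ell)^K\}.
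\end{equation}
The first term is the smaller one when $\ell\le n/r$.

\begin{theorem}\label{thm:main}
Let $\eps,\eta\in(0,1)$. There is $c=c(K,\eps,\eta)>0$ with the following property. Let $f$ be any nuclear norm program of size $d$, let $X_0$ follow either model, and let $\G$ be an independent Gaussian operator with $m\le c\,m_\ell$. Then with probability at least $1-\eta$, every solution $\widehat X$ of \eqref{eq:recover} satisfies
$$|\widehat X-X_0|>(1-\eps)|X_0|.$$
\end{theorem}

Since $m_\ell\ge m_\square/\ell^K$, saving a factor $n^\delta$ over the square norm requires $\log 2d\ge cn^{\delta/K}$. Among programs of polynomial size, the square norm is thus optimal in both $n$ and $r$, up to logarithms. Theorem \ref{thm:main} follows from a statement about arbitrary signals, to which we now turn.

\subsection*{A lower bound for arbitrary signal models}

The general bound of \cite[Theorem 5]{MHWG} is expressed through Lipschitz constants of the regularizers. We replace these by a quantity that depends only on the signal and on $d$. For a random vector $x\in\R^N$ with finite second moments, define
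\begin{equation}
\kappa_d(x)^{-1}=\sup\Bigl\{\E\|A(x)\|^2\;:\;A_e\in\R^{2d\times2d}\text{ symmetric},\ \sum_eA_e^2\preceq I\Bigr\}.
\end{equation}
For a unit vector $x$, it measures how large $x$ can look in a matrix representation that keeps the variance of noise bounded.

We need a factorization of matrix-valued linear maps. It is a regularized form of the optimal row and column decompositions studied by Cadilhac \cite{Cad}.

\begin{lemma}\label{lem:factor}
Let $L_1,\dots,L_N$ be symmetric $D\times D$ matrices and let $\mu>0$. There are symmetric matrices $R\succeq\mu I$ and $Z_e$ such that
$$L_e=RZ_e+Z_eR,\qquad\sum_eZ_e^2=I-\mu R^{-1}.$$
For $0<p\le1$ and any random vector $w$ with $\E ww^T\preceq I$, we have $\E\|L(w)\|_p^p\le2\tr R^p$.
\end{lemma}

The optimal latent matrix is a nonlinear function of the signal. We replace it by its correlations with the coordinates of the signal. These still lie in $E$, because $E$ is a subspace, and $\kappa_d$ controls the cost of the replacement.

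\begin{lemma}\label{lem:linear}
Let $f$ be a program of size $d$. Let $x,Y$ be jointly distributed random vectors with finite second moments, and set $T=\E[Yx^T]$. For any random vector $w$ with $\E ww^T\preceq I$,
$$\E f(Tw)\le\kappa_d(x)^{-1/2}\bigl(\E f(Y)^2\bigr)^{1/2}.$$
\end{lemma}

Suppose that $f$ is small at some point $Y$ near $x$, with nonnegligible probability. Then $T$ has large trace, and Lemma \ref{lem:linear} produces many points of small norm that correlate with Gaussian noise. One of them will fit the measurements. This gives the general bound.

\begin{theorem}\label{thm:general}
Let $f$ be a program of size $d$, let $\eps,\eta\in(0,1)$, and set $\kappa=10^{-5}\eps^2\eta^2\kappa_d(x)$. Let $\G$ be a Gaussian operator independent of $x$, with $m\le\kappa$. The probability that $|x|\ge1$ and some minimizer $\widehat x$ of $f$ on $\{y:\G[y]=\G[x]\}$ satisfies $|\widehat x-x|\le(1-\eps)|x|$ is at most
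$$\eta+4\exp(-\kappa/32).$$
\end{theorem}

It remains to estimate $\kappa_d$ for low-rank tensors. For an integer $q\ge1$, let
\begin{equation}\label{eq:beta}
\beta_q^2=\max_{|S|\le K/2}\|\mathcal C_S\|^2\,(n+q)^{|S|}q^{K-|S|}.
\end{equation}
The set $S=\emptyset$ is included, so $\beta_q\ge1$.

\begin{lemma}\label{lem:moments}
For any core with $|\mathcal C|=1$, the tensor \eqref{eq:model} has identity covariance. If the $A_e$ are symmetric and $\sum_eA_e^2\preceq I$, then
$$\E A(X_0)^{2q}\preceq(4^K\beta_q^2)^{q-1}I.$$
In the Tucker and CP models, $\kappa_d(X_0)\ge c\,m_\ell/N$ whenever $\ell\le n$.
\end{lemma}

Only sets with $|S|\le K/2$ appear in \eqref{eq:beta}, because an operator and its adjoint have the same norm. This is how the balanced unfolding enters a bound on programs that need not use unfoldings at all. Finally, a norm of $X_0$ is rarely much smaller than its typical value.

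\begin{lemma}\label{lem:small}
For every norm $f$, $\ \E f(X_0)^{-1/2}\le C\bigl(\E f(X_0)^2\bigr)^{-1/4}$.
\end{lemma}

Theorem \ref{thm:main} follows by applying Theorem \ref{thm:general} to a constant multiple of $X_0/\sqrt N$.

\section{A Matching Convexification for Odd Orders}\label{sec:upper}

We now show that the factor $\ell^k$ in Theorem \ref{thm:main} can be gained. In this section $K=2k-1$ and $n\ge3$. Fix an integer $q\ge2$. For unit vectors $x=(x_1,\dots,x_K)$, let
$$\psi_j=x_1^{\otimes j}\otimes\cdots\otimes x_k^{\otimes j},\qquad z=x_{k+1}\otimes\cdots\otimes x_K.$$
We view $\psi_j$ as a unit vector in $H_j=(\mathrm{Sym}^j\R^n)^{\otimes k}$. Let $M(x)$ be the block diagonal matrix with the three rectangular blocks
\begin{equation}\label{eq:lift}
\begin{aligned}
M_0(x)&=\psi_1\otimes z,\\
M_1(x)&=(z\otimes\psi_{q-1})\,\psi_q^T,\\
M_2(x)&=(\psi_1\otimes z\otimes\psi_{q-2})(\psi_1\otimes\psi_{q-1})^T.
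\end{aligned}
\end{equation}
The first block is the tensor $x_1\otimes\cdots\otimes x_K$, written as a column. Let $E$ be the span of all the $M(x)$, and let $\Pi$ read off the first block. After padding with zeros, this is a nuclear norm program $f_q$ of size at most $3n^{kq}$. It satisfies $f_q\le3$ on rank-one tensors of unit length.

\begin{theorem}\label{thm:upper}
Let $2\le q\le(n/\log n)^{1/(K+1)}$ and let $\G$ be Gaussian. With probability at least $1-e^{-m/10}$, for every $X_0\in\mathfrak T_r$, every solution of \eqref{eq:recover} with $f=f_q$ satisfies
$$|\widehat X-X_0|\le C\sqrt{\frac{r^K(n/q)^k}{m}}\;|X_0|.$$
\end{theorem}

Let $m^\star(d)$ be the least $m$ for which some program of size at most $d$ has the following property: for each $X_0\in\mathfrak T_r$, with probability at least $2/3$ over a Gaussian $\G$, all solutions of \eqref{eq:recover} have relative error at most $1/2$.

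\begin{corollary}\label{cor:tradeoff}
Fix $r$ and an odd $K\ge3$. There are $c,C>0$, depending on $K$ and $r$, such that for $C\log n\le\log d\le n^{1/(K+1)}$,
$$c\Bigl(\frac n{\log d}\Bigr)^{(K+1)/2}\le m^\star(d)\le C\Bigl(\frac{n\log n}{\log d}\Bigr)^{(K+1)/2}.$$
\end{corollary}

In particular, size $\exp(n^{1/(K+1)+o(1)})$ is necessary and sufficient to reach $n^{K/2}\,\mathrm{polylog}\,n$ measurements.

To prove Theorem \ref{thm:upper} we bound the dual norm $f_q^*(G)$ of a Gaussian tensor. For a three-way array $g$, let $\Gamma(g)$ be the partially transposed Gram matrix
\begin{equation}
\Gamma(g)_{(i,j),(i',j')}=\sum_tg_{ij't}\,g_{i'jt}.
\end{equation}
Set $V=G/n^{k/2}$. Grouping the modes of $V$ into three sets turns it into a three-way array. Let $\Gamma_*$ be the matrix for the grouping $(\{1\},\{2,\dots,k\},[K]\setminus[k])$. For $J\subsetneq[k]$, let $\Gamma_J$ be the matrix for the grouping $([K]\setminus[k],J,[k]\setminus J)$.

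\begin{lemma}\label{lem:resolvent}
For every tensor $G$, with $\gamma=\sum_{J\subsetneq[k]}q^{|J|}\|\Gamma_J\|$,
$$f_q^*(G)\le(n/q)^{k/2}\,(1+\gamma)^3\,(1+q^k\|\Gamma_*\|).$$
\end{lemma}

The idea is as follows. There is a natural matrix $\bB$ whose pairing with $M_1(x)$ is $q^{k/2}\ip V{M_0(x)}$. Its norm is too large for our purpose. We damp its large singular values with the resolvent $(I+\bB^*\bB)^{-1}$. The damping changes the pairing, but the change can be written exactly as a pairing with $M_2(x)$, in which it carries the small factor $\Gamma_*$. The linear constraints between the blocks make this exchange possible.

\begin{lemma}\label{lem:gram}
If $g\in\R^{a\times b\times h}$ is standard Gaussian, then
$$\E\|\Gamma(g)\|\le h+C\sqrt{\log(2ab)}\,\bigl(\sqrt{abh}+a+b\bigr).$$
\end{lemma}

For $q$ in the stated range, Lemma \ref{lem:gram} shows that $\gamma$ and $q^k\|\Gamma_*\|$ have bounded expectations. Theorem \ref{thm:upper} then follows from Gordon's escape theorem.

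\section{Lower Bounds for Tensor Completion}\label{sec:completion}

For exact recovery, the measurements need not be Gaussian. Let $P$ be the orthogonal projection onto the row space of a random operator $\G$. We assume only that
\begin{equation}\label{eq:iso}
\E P\preceq(m/N)\,I.
\end{equation}
This holds when $\G$ samples $m$ entries uniformly, or $m$ coefficients in any orthonormal basis.

\begin{theorem}\label{thm:completion}
Let $f$ be a program of size $d$ and let $X_0$ follow the Tucker or CP model. If $\G$ is independent of $X_0$ and satisfies \eqref{eq:iso}, then
$$\P[X_0\text{ solves \eqref{eq:recover}}]\le C\,(m/m_\ell)^{1/6}.$$
\end{theorem}

The proof exhibits a better feasible point, namely $PX_0$. In tensor completion, this means that filling the missing entries with zeros gives a smaller norm than filling them correctly. For rank-one three-way tensors, every program of polynomial size needs $\Omega(n^2/\log^2n)$ entries. Matching the semidefinite program of \cite{PS} requires size $\exp(n^{1/4-o(1)})$.

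\section{Bounds for Non-Convex Penalties}\label{sec:nonconvex}

Instead of adding latent variables, one can give up convexity. For $0<p<1$ and a linear map $L$ into matrices of any size, consider
\begin{equation}\label{eq:schatten}
\text{minimize}\quad\|L(X)\|_p^p\quad\text{subject to}\quad\G[X]=\G[X_0].
\end{equation}
We study global minimizers and make no claim that they can be found efficiently.

Let $\mathfrak U_r$ be the set of tensors whose unfoldings $X_{[j]}$, $1\le j<K$, all have rank at most $r$. These are the tensor trains of rank $r$ \cite{Ose}. For $1\le r\le n^{k-1}$, set
\begin{equation}
m^{(p)}=nr^2\Bigl(\frac{n^{k-1}}r\Bigr)^{\max\{3-2/p,\,0\}}.
\end{equation}

\begin{theorem}\label{thm:schatten}
Let $\G$ be Gaussian. There are $c,C>0$, depending only on $K$ and $p$, such that:

(1) If $m\le c\,m^{(p)}$, then for every $L$ some $X_0\in\mathfrak U_r$ is the unique solution of \eqref{eq:schatten} with probability at most $1/2$.

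(2) If $m\ge C\,m^{(p)}$, then with probability at least $1-e^{-m/10}$, minimizing $\sum_{j<K}\|X_{[j]}\|_p^p$ exactly recovers every $X_0\in\mathfrak U_r$.
\end{theorem}

Since $\mathfrak U_1\subseteq\mathfrak T_r\subseteq\mathfrak U_{r^{K-k}}$, the optimal sample complexity at fixed Tucker rank is of order $n^{1+(k-1)\max\{3-2/p,0\}}$. The exponent falls from that of the square norm to $1$, which it reaches at $p=2/3$ in every order.

Part (1) rests on a comparison inequality. It combines the fourth moment truncation of \cite{HM} with the factorization approach to exponents $p<1$ in \cite{PR,Cad}. We need the exact power of $B$, so we give a direct proof.

\begin{lemma}\label{lem:compare}
Suppose that $\E xx^T=I$, and that $\E A(x)^4\preceq B^2I$ for all symmetric $A_e$ with $\sum_eA_e^2\preceq I$. Then for every $L$ and every $w$ with $\E ww^T\preceq I$,
$$\E\|L(w)\|_p^p\le C_p\,B^{2-p}\,\E\|L(x)\|_p^p.$$
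\end{lemma}

\section{Conclusion}

A nuclear norm program can improve on the square norm by a polynomial factor only if its size is $\exp(n^{\Omega(1)})$. For odd orders and fixed rank, we found the rate of exchange between size and measurements. Without latent variables, a Schatten penalty reaches the parameter count at fixed rank exactly when $p\le2/3$. Table \ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
{\bf Regularizer}&{\bf Signals}&{\bf Gaussian measurements}\\
\hline\hline
square norm \cite{MHWG}&$\mathfrak T_r$&$O(r^{K-k}n^k)$\\
\hline
any program, $\ell\le n/r$&$\mathfrak T_r$&$\Omega\bigl(r^{K-k}(n/\ell)^k\bigr)$\\
\hline
$f_q$, odd $K$, $\ell\le n^{1/(K+1)}$&$\mathfrak T_r$, $r$ fixed&$O\bigl((n\log n/\ell)^k\bigr)$\\
\hline
best Schatten-$p$ penalty&$\mathfrak U_r$&$\Theta(m^{(p)})$\\
\hline
\end{tabular}
\caption{{\bf Summary of bounds.} Here $k=\lceil K/2\rceil$ and $\ell$ is the logarithm of the size. The middle rows concern constant relative error.}\label{tab:summary}
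\end{table}

Several questions remain. We have not determined the best power of $\log d$ for even $K$ or for growing $r$. Theorem \ref{thm:upper} gives approximate recovery, and we do not know whether exact recovery is possible at the same rate. Finally, Definition \ref{def:program} excludes positive semidefinite constraints and affine normalizations such as $\tr M=1$. Some such exclusion is necessary, in view of \cite{PS}. A polynomial improvement by a convex regularizer of polynomial size has to use an ingredient outside that definition.

\appendix

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

The appendices use the following published facts, in which $g$ is a standard Gaussian vector.
\begin{itemize}
\item[(F1)] Let $\mathcal D$ be a closed convex cone and let $\delta=\E|\mathrm{Proj}_{\mathcal D}\,g|^2\ge m$. For Gaussian $\G$, the probability that $\mathcal D\cap\mathrm{null}(\G)=\{0\}$ is at most $4\exp(-(\delta-m)^2/(16\delta))$. See \cite{ALMT} and \cite[Corollary 4]{MHWG}.
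\item[(F2)] If $\Omega$ is a closed subset of the unit sphere and $\E\sup_{v\in\Omega}\ip gv\le\sqrt m/4$, then the null space of a Gaussian $\G$ misses $\Omega$ with probability at least $1-e^{-m/10}$. See \cite{Gor,CRPW}.
\item[(F3)] For every nonzero seminorm $h$, $\E h(g)^{-1/2}\le C_0(\E h(g)^2)^{-1/4}$, with $C_0$ absolute \cite{Gue}.
\item[(F4)] For $a\times b$ matrices $A_e$, $\E\|A(g)\|\le\sqrt{2v\log(a+b)}$, where $v$ is the larger of $\|\sum A_eA_e^T\|$ and $\|\sum A_e^TA_e\|$ \cite[Theorem 4.1.1]{Tro}.
\end{itemize}
We also use $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$ for $p\le1$, and the bound $\sqrt a+\sqrt b$ on the expected norm of an $a\times b$ standard Gaussian matrix.

\paragraph{Proof of Lemma \ref{lem:factor}.}
For $R\succ0$, the map $J_R(Z)=RZ+ZR$ is positive definite on symmetric matrices. The function
$$\tr R+\tfrac12\sum_e\ip{L_e}{J_R^{-1}L_e}-\mu\log\det R$$
tends to infinity when an eigenvalue of $R$ tends to $0$ or $\infty$, so it has a minimizer $R\succ0$. Put $Z_e=J_R^{-1}L_e$. The derivative of $\ip{L_e}{J_R^{-1}L_e}$ in a symmetric direction $H$ is $-2\tr(HZ_e^2)$. Stationarity therefore gives $\sum_eZ_e^2=I-\mu R^{-1}$. The left side is positive semidefinite, so $R\succeq\mu I$.

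For any vector $v$, $\E|Z(w)v|^2\le\sum_e|Z_ev|^2$. Hence $\E Z(w)^2\preceq I$. The map $A\mapsto\tr A^{p/2}$ is concave and monotone on positive semidefinite matrices, so
$$\E\|L(w)\|_p^p\le2\,\E\tr\bigl(RZ(w)^2R\bigr)^{p/2}\le2\tr R^p.\qquad\square$$

\paragraph{Proof of Lemma \ref{lem:linear}.}
Replacing $M$ by $\frac12\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, we may assume that $E$ consists of symmetric $2d\times2d$ matrices. Let $M\in E$ satisfy $\Pi M=Y$ and $\|M\|_*=f(Y)$. Here and below we choose the minimizer of least Euclidean norm, which is a measurable choice.

Put $L_e=\E[x_eM]$. Then $L_e\in E$ and $\Pi L(w)=Tw$. Lemma \ref{lem:factor} gives $\E f(Tw)\le\E\|L(w)\|_*\le2\tr R$. It also gives
$$2\tr R-4d\mu=\sum_e\ip{L_e}{Z_e}=\E\ip M{Z(x)}\le\bigl(\E f(Y)^2\bigr)^{1/2}\bigl(\E\|Z(x)\|^2\bigr)^{1/2}.$$
The last factor is at most $\kappa_d(x)^{-1/2}$. Let $\mu\to0$. $\square$

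\paragraph{Proof of Theorem \ref{thm:general}.}
Write $\lambda=\kappa_d(x)^{-1/2}$. We may assume that $\P[|x|\ge1]\ge\eta$. On this event, put $u=x/|x|$ and
$$\tau=\min\{f(y):|y-u|\le1-\eps\}.$$
This variable is bounded above and bounded away from zero. Let $t>0$ be the least number with $\P[|x|\ge1,\tau\le t]\ge\eta$. Then $\P[|x|\ge1,\tau<t]\le\eta$.

Let $Y$ be a minimizer in the definition of $\tau$ when $|x|\ge1$ and $\tau\le t$, and let $Y=0$ otherwise. In the first case $\ip Yx\ge\eps$. In both cases $f(Y)\le t$ and $|Y|\le2$. So $T=\E[Yx^T]$ has trace $\theta\ge\eps\eta$, and Lemma \ref{lem:linear} gives $\E f(Tg)\le\lambda t$.

Taking $A_e=v_eI$ in the definition of $\kappa_d$ shows that $\E\ip vx^2\le\lambda^2$ for unit $v$. Hence $\|T\|_2^2=\E\ip Y{Tx}\le2\lambda\|T\|_2$, that is, $\|T\|_2\le2\lambda$. The variance of $\ip g{Tg}$ is at most $2\|T\|_2^2$. By the inequalities of Markov and Chebyshev, the events
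$$f(Tg)\le8\lambda t,\qquad|Tg|\le8\lambda,\qquad\ip g{Tg}\ge\theta/2$$
fail with probabilities at most $1/8$, $1/16$ and $32\lambda^2/\theta^2$. Since $\theta^2/\lambda^2\ge10^5\kappa\ge10^5$, all three hold with probability at least $1/2$. In that case $Tg/(16\lambda)$ belongs to
$$\mathcal K=\{y:f(y)\le t/2,\ |y|\le1/2\}.$$
As $0\in\mathcal K$, we obtain $\E\sup_{y\in\mathcal K}\ip gy\ge\theta/(64\lambda)$.

Now condition on a value of $x$ with $|x|\ge1$ and $\tau\ge t$. The set $\mathcal K-u$ is compact and convex, avoids $0$, and lies in the ball of radius $3/2$. The cone $\mathcal D$ that it generates is therefore closed, and
$$\delta=\E|\mathrm{Proj}_{\mathcal D}\,g|^2\ge\Bigl(\tfrac23\,\E\sup_{y\in\mathcal K}\ip g{y-u}\Bigr)^2\ge\Bigl(\frac\theta{96\lambda}\Bigr)^2\ge2\kappa\ge2m.$$
By (F1), except with probability $4e^{-\delta/64}\le4e^{-\kappa/32}$, some $y\in\mathcal K$ has $\G[y]=\G[u]$. Every minimizer $\widehat x$ then satisfies $f(\widehat x/|x|)\le t/2<\tau$. By the definition of $\tau$, $|\widehat x-x|>(1-\eps)|x|$. $\square$

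\paragraph{Proof of Lemma \ref{lem:moments}.}
The entries of $X_0$ are $X_e=\sum_{a\in[r]^K}\mathcal C_a\prod_i(U_i)_{e_ia_i}$, for $e\in[n]^K$. They are orthonormal because $|\mathcal C|=1$.

Let $\mathcal P_q$ be the space of polynomials of degree at most $q$ in each $U_i$, with the Gaussian $L^2$ norm. Let $\partial_{ija}$ be the derivative in $(U_i)_{ja}$, and let $\partial_{ija}^*$ be its adjoint. Multiplication by $(U_i)_{ja}$ equals $\partial_{ija}+\partial_{ija}^*$. We have $[\partial_{ija},\partial_{ija}^*]=1$, and operators in different variables commute. Expansion in Hermite polynomials shows that if $\chi$ has degree at most $q$ in $U_i$, then
\begin{equation}\label{eq:down}
\sum_{j,a}|\partial_{ija}\chi|^2\le q|\chi|^2.
\end{equation}
For $\chi_1,\dots,\chi_r$ of this kind, the commutation rule, Cauchy--Schwarz and \eqref{eq:down} give
\begin{equation}\label{eq:up}
\begin{aligned}
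\sum_j\Bigl|\sum_a\partial^*_{ija}\chi_a\Bigr|^2&=n\sum_a|\chi_a|^2+\sum_{j,a,b}\ip{\partial_{ijb}\chi_a}{\partial_{ija}\chi_b}\\
&\le(n+q)\sum_a|\chi_a|^2.
\end{aligned}
\end{equation}

Multiplication by $X_e$ is $\sum_{S\subseteq[K]}b_e^S$, where
$$b_e^S=\sum_a\mathcal C_a\prod_{i\in S}\partial^*_{ie_ia_i}\prod_{i\notin S}\partial_{ie_ia_i}.$$
Let $\chi\in\mathcal P_q$. Apply \eqref{eq:up} for each $i\in S$, then the definition of $\|\mathcal C_S\|$, and then \eqref{eq:down} for each $i\notin S$. This gives
$$\sum_e|b_e^S\chi|^2\le(n+q)^{|S|}\|\mathcal C_S\|^2q^{K-|S|}|\chi|^2.$$
Put $T_S=\sum_eA_e\otimes b_e^S$, and let $\Psi,\Psi'$ be vectors with entries in $\mathcal P_q$. For $|S|\le K/2$,
$$|\ip{\Psi'}{T_S\Psi}|\le\Bigl(\sum_e|A_e\Psi'|^2\Bigr)^{1/2}\Bigl(\sum_e|b_e^S\Psi|^2\Bigr)^{1/2}\le\beta_q|\Psi'||\Psi|.$$
The same bound holds for the other sets, since $T_S^*=T_{[K]\setminus S}$. If $\Psi$ has entries in $\mathcal P_{q-1}$, we may take $\Psi'=A(X_0)\Psi$ and conclude that $|A(X_0)\Psi|\le2^K\beta_q|\Psi|$. For a constant unit vector $v$ we have $\E|A(X_0)v|^2\le1$. Applying the previous bound $q-1$ times gives $\E|A(X_0)^qv|^2\le(4^K\beta_q^2)^{q-1}$, which is the moment estimate.

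For $2d\times2d$ matrices and $q=\ell$, it follows that
$$\E\|A(X_0)\|^2\le\bigl(\E\tr A(X_0)^{2\ell}\bigr)^{1/\ell}\le e\,4^K\beta_\ell^2.$$
Let $\ell\le n$. In the Tucker model, $\beta_\ell^2\le C\max_{0\le s\le K-k}(n/r)^s\ell^{K-s}$, and the maximum occurs at an endpoint. In the CP model, $\|\mathcal C_S\|^2=1/r$ for $1\le|S|\le K/2$. In both cases
$$\beta_\ell^2\le C\max\{\ell^K,\ \ell^kN/m_\square\}=CN/m_\ell.\qquad\square$$

\paragraph{Existence of the Tucker core.}
For a standard Gaussian $G\in(\R^r)^{\otimes K}$,
$$\E\sum_{|S|\le K/2}r^{|S|/2}\|G_S\|\le2^{K+1}r^{K/2}\le2^{K+2}\,\E|G|.$$
So some realization of $G/|G|$ has the required property. $\square$

\paragraph{Proof of Lemma \ref{lem:small}.}
Let $h_j=\bigl(\E[f(X_0)^2\mid U_1,\dots,U_j]\bigr)^{1/2}$. For almost all $U_1,\dots,U_{j-1}$, this is a nonzero seminorm in $U_j$. By (F3), $\E h_j^{-1/2}\le C_0\,\E h_{j-1}^{-1/2}$. Iterate over $j=K,\dots,1$. $\square$

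\paragraph{Proof of Theorem \ref{thm:main}.}
If $\ell>n$, then $m_\ell<1$ and there is nothing to prove. Otherwise, Lemma \ref{lem:small} for the Euclidean norm gives $\P[|X_0|<a\sqrt N]\le C\sqrt a$. Choose $a=a(K,\eta)$ so that this is at most $\eta/3$, and put $x=X_0/(a\sqrt N)$. By Lemma \ref{lem:moments}, $\kappa_d(x)\ge ca^2m_\ell$.

Apply Theorem \ref{thm:general} with $\eta/3$ in place of $\eta$. If $c(K,\eps,\eta)$ is small enough, then $1\le m\le c(K,\eps,\eta)\,m_\ell$ implies both $m\le\kappa$ and $4e^{-\kappa/32}\le\eta/3$. The three exceptional probabilities add up to at most $\eta$. $\square$

\section{Proofs for Section \ref{sec:upper}}

\paragraph{Proof of Lemma \ref{lem:resolvent}.}
On $\bigoplus_j\mathrm{Sym}^j\R^n$, define $a_ex^{\otimes j}=\sqrt j\,x_e\,x^{\otimes(j-1)}$ for $e\in[n]$. These standard annihilation operators commute and satisfy $a_ea_{e'}^*=\delta_{ee'}+a_{e'}^*a_e$. On the $j$th summand, $\sum_ea_e^*a_e=j$. Let $a_{i,e}$ act in this way on the $i$th of $k$ tensor factors. View $V$ as a matrix with rows $s\in[n]^{k-1}$, for the last $k-1$ modes, and columns $e\in[n]^k$. Put
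$$B_s=\sum_eV_{s,e}\,a_{1,e_1}\cdots a_{k,e_k}.$$
The $B_s$ commute and map $H_j$ to $H_{j-1}$. With $\phi=V\psi_1$,
\begin{equation}\label{eq:symbol}
B_s\psi_j=j^{k/2}\phi_s\psi_{j-1},\quad\ip G{M_0(x)}=n^{k/2}\ip\phi z,\quad|\phi|^2=\ip{\psi_1}{\Gamma_*\psi_1}.
\end{equation}

Let $H=\bigoplus_{j\le q}H_j$, and let $\bB:H\to\R^{n^{k-1}}\otimes H$ be the column $(B_s)_s$. Put $\mathcal N=\bB^*\bB$ and $R=(I+\mathcal N)^{-1}$. Both preserve each $H_j$. An operator on $H$ acts on $\R^{n^{k-1}}\otimes H$ componentwise.

\emph{Commutators.} Let $\bC$ be the block matrix with entries $[B_s,B_t^*]$, computed in the full direct sum and then restricted to $H$. Expand each factor $a_{i,e_i}a_{i,e_i'}^*$ of $B_sB_t^*$ by the commutation rule. The term without any Kronecker delta is $B_t^*B_s$. The remaining terms give
$$[B_s,B_t^*]=\sum_{J\subsetneq[k]}\ \sum_{\alpha,\alpha'\in[n]^J}(\Gamma_J)_{(s,\alpha'),(t,\alpha)}\,a_{\alpha'}^*a_\alpha,\qquad a_\alpha=\prod_{i\in J}a_{i,\alpha_i}.$$
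For $\chi\in H$ we have $\sum_\alpha|a_\alpha\chi|^2\le q^{|J|}|\chi|^2$. So the term for $J$ contributes at most $q^{|J|}\|\Gamma_J\|$ to $\|\bC\|$, and $\|\bC\|\le\gamma$.

\emph{Resolvent bounds.} Since the $B_s$ commute, $\bB\mathcal N-\mathcal N\bB=\bC\bB$. Multiplying by $R$ on both sides gives
$$R\bB=\bB R+R\bC\bB R.$$
Now $\|R\|\le1$ and $\|\bB R^{1/2}\|^2=\|\mathcal NR\|\le1$, so $\|R\bB\|\le1+\gamma$. Next put
$$\Phi=\bB^*R\bB=\mathcal NR+\bB^*R\bC\bB R.$$
Then $\|R^{1/2}\bB\|^2=\|\Phi\|\le1+(1+\gamma)\gamma\le(1+\gamma)^2$. Moreover,
$$I-\Phi=\bigl(R^{1/2}-\bB^*R\bC\bB R^{1/2}\bigr)R^{1/2},$$
and the factor in parentheses has norm at most $(1+\gamma)^2$. Hence $\|(I-\Phi)\bB\|\le(1+\gamma)^3$.

\emph{The exchange between blocks.} Using commutativity once more,
$$B_s=(I-\Phi)B_s+\sum_tB_t^*(RB_s)B_t.$$
Apply this identity to $\psi_q$, pair it with $z_s\psi_{q-1}$, and sum over $s$. By \eqref{eq:symbol},
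\begin{align*}
q^{k/2}\ip\phi z&=\ip{z\otimes\psi_{q-1}}{(I-\Phi)\bB\psi_q}\\
&\qquad+(q(q-1))^{k/2}|\phi|^2\ip{z\otimes\psi_{q-2}}{R\bB\psi_{q-1}}\\
&=\ip{(I-\Phi)\bB}{M_1(x)}+(q(q-1))^{k/2}\ip{\Gamma_*\otimes R\bB}{M_2(x)}.
\end{align*}
In the last line the operators are restricted to the relevant summands. The left side equals $(q/n)^{k/2}\ip G{M_0(x)}$. Both sides are linear in $M(x)$, so the identity holds for every $M\in E$. Therefore
$$\ip G{\Pi M}\le(n/q)^{k/2}\max\bigl\{(1+\gamma)^3,\ q^k\|\Gamma_*\|(1+\gamma)\bigr\}\|M\|_*.\qquad\square$$

\paragraph{Proof of Lemma \ref{lem:gram}.}
We have $\E\Gamma(g)=hI$ and $\Gamma(g)=Q(g,g)$, where $Q(g,g')$ has entries $\sum_tg_{ij't}g'_{i'jt}$. Let $g'$ be an independent copy of $g$. Jensen's inequality and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$ give
$$\E\|\Gamma(g)-hI\|\le\E\|Q(g,g)-Q(g',g')\|\le2\,\E\|Q(g,g')\|.$$
Up to a permutation of columns, $Q(g,g')=\sum_tG_t\otimes G_t'^T$, where $G_t$ and $G_t'$ are the $a\times b$ slices. Given $g'$, this is a Gaussian series with
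$$v=\max\Bigl\{b\,\Bigl\|\sum_tG_t'^TG_t'\Bigr\|,\ a\,\Bigl\|\sum_tG_t'G_t'^T\Bigr\|\Bigr\}.$$
The two sums are Gram matrices of Gaussian matrices of sizes $ah\times b$ and $a\times bh$. So $\E\sqrt v\le2\sqrt{abh}+a+b$, and (F4) finishes the proof. $\square$

\paragraph{Proof of Theorem \ref{thm:upper}.}
Let $G$ be standard Gaussian. In every grouping used above, $abh=n^{2k-1}$ and $a,b\le n^{k-1}$. Also $h\le n^{k-1}$, except that $h=n^k$ for $J=\emptyset$. After division by $n^k$, Lemma \ref{lem:gram} gives $\E\|\Gamma_\emptyset\|\le C$, and it bounds the other expected norms by $C\sqrt{\log n/n}$. By assumption $q^k\le\sqrt{n/\log n}$. Hence $\E[\gamma+q^k\|\Gamma_*\|]\le C$.

By Lemma \ref{lem:resolvent} and Markov's inequality, $f_q^*(G)\le C(n/q)^{k/2}$ with probability at least $1/2$. This bounds $\E f_q^*(G)^{-1/2}$ from below, so (F3) gives $\omega:=\E f_q^*(G)\le C(n/q)^{k/2}$.

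Apply (F2) to the unit tensors $\Delta$ with $f_q(\Delta)\le\sqrt m/(4\omega)$. With the stated probability, every $\Delta\in\mathrm{null}(\G)$ satisfies $|\Delta|\le4\omega f_q(\Delta)/\sqrt m$. A tensor $X_0\in\mathfrak T_r$ is a sum of $r^K$ orthogonal rank-one tensors, so $f_q(X_0)\le3r^{K/2}|X_0|$. Take $\Delta=\widehat X-X_0$ and use $f_q(\Delta)\le2f_q(X_0)$. $\square$

\paragraph{Proof of Corollary \ref{cor:tradeoff}.}
For the lower bound, use Theorem \ref{thm:main} with rank one and $\eps=\eta=1/2$. For the upper bound, use Theorem \ref{thm:upper} with $q=\lfloor\log(d/3)/(k\log n)\rfloor$. $\square$

\section{Proofs for Section \ref{sec:completion}}

\paragraph{Proof of Theorem \ref{thm:completion}.}
We may assume $\ell\le n$. The vector $w=\sqrt{N/m}\,PX_0$ satisfies $\E ww^T=(N/m)\E P\preceq I$. Apply Lemma \ref{lem:linear} with $x=Y=X_0$, so that $T=I$. With Lemma \ref{lem:moments}, this gives
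$$\E f(PX_0)\le C\sqrt{m/m_\ell}\,\bigl(\E f(X_0)^2\bigr)^{1/2}.$$
The point $PX_0$ is feasible, so $X_0$ can be optimal only if $f(PX_0)\ge f(X_0)$. By the inequalities of Markov and H\"older, this has probability at most
$$\E\Bigl(\frac{f(PX_0)}{f(X_0)}\Bigr)^{1/3}\le\bigl(\E f(PX_0)\bigr)^{1/3}\bigl(\E f(X_0)^{-1/2}\bigr)^{2/3}.$$
Now apply Lemma \ref{lem:small}. $\square$

\section{Proofs for Section \ref{sec:nonconvex}}

In this appendix, constants may also depend on $p$.

\paragraph{Proof of Lemma \ref{lem:compare}.}
As in Lemma \ref{lem:linear}, we may assume that the $L_e$ are symmetric, say of size $D$. Take $R$ and $Z_e$ from Lemma \ref{lem:factor}, and write $Z=Z(x)$ and $M=L(x)=RZ+ZR$.

Let $\rho=4^{-1/p}$ and $\lambda>0$. Let $Q$ be the spectral projection of $Z$ onto $(\lambda,(1+\rho)\lambda]$, or onto the negative of this interval. Then $ZQ=\pm\lambda(Q+\Delta)$ with $\|\Delta\|\le\rho$. With $R_Q=QRQ$,
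$$\pm\lambda^{-1}QMQ=2R_Q+R_Q\Delta+\Delta R_Q.$$
Since $2^p-2\rho^p\ge1/2$, we get $\tr R_Q^p\le2\lambda^{-p}\|M\|_p^p$. Jensen's inequality, in an eigenbasis of $R_Q$ on the range of $Q$, gives $\tr(R^pQ)\le\tr R_Q^p$. Therefore
$$\tr(R^pZ^2Q)\le8\lambda^{2-p}\|M\|_p^p.$$
Sum over both signs and over $\lambda=2B(1+\rho)^{-j}$, $j\ge1$. These intervals cover the nonzero spectrum of $Z$ in $[-2B,2B]$. On the rest of the spectrum, $Z^2\preceq Z^4/(4B^2)$. Taking expectations,
$$\E\tr(R^pZ^2)\le C_pB^{2-p}\,\E\|M\|_p^p+\tfrac14\tr R^p.$$
The left side equals $\tr R^p-\mu\tr R^{p-1}$, which is at least $\tr R^p-D\mu^p$. Combine this with $\E\|L(w)\|_p^p\le2\tr R^p$, and let $\mu\to0$. $\square$

\paragraph{Proof of Theorem \ref{thm:schatten}(1).}
Suppose first that $p\le2/3$. Fix $r$ values of the first $k-1$ indices, taken jointly, and $r$ values of the last $K-k$ indices. The tensors supported there form a subspace of dimension $nr^2$. It lies in $\mathfrak U_r$, because each $X_{[j]}$ has at most $r$ nonzero rows or at most $r$ nonzero columns. Each fiber of $\G$ contains at most one unique minimizer. If $m<nr^2$, these form a null set in the subspace, and Fubini's theorem gives the claim.

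Now let $p>2/3$. Put $K'=2k-1$ and $N'=n^{K'}$. Restrict $L$ and $\G$ to $(\R^n)^{\otimes K'}$, fixing a unit vector in the last mode if $K$ is even. The restriction of $\G$ is Gaussian, and we may assume $m<N'$. If $L$ vanishes on this subspace, none of its points is a unique minimizer. Assume that it does not.

Let $x$ follow the CP model of order $K'$, so that $x\in\mathfrak U_r$. Lemma \ref{lem:moments} with $q=2$ shows that Lemma \ref{lem:compare} applies with $B^2=Cn^{k-1}/r$. Let $P$ project onto the row space of the restricted $\G$. Then $\E P=(m/N')I$, so
$$\E\|L(Px)\|_p^p\le C\Bigl(\frac m{N'}\Bigr)^{p/2}B^{2-p}\,\E\|L(x)\|_p^p\le C\Bigl(\frac m{m^{(p)}}\Bigr)^{p/2}\E\|L(x)\|_p^p.$$
The point $Px$ is feasible. If every $X_0\in\mathfrak U_r$ were optimal with probability above $1/2$, the left side would be at least $\frac12\E\|L(x)\|_p^p>0$. For small $c$ this is a contradiction. $\square$

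\paragraph{Proof of Theorem \ref{thm:schatten}(2).}
Write $F(X)=\sum_{j<K}\|X_{[j]}\|_p^p$ and $\theta=1/p-1/2$. We bound the Gaussian width of the directions in which $F$ can fail to increase.

\emph{The descent directions.} Suppose that $X_0\in\mathfrak U_r$ and $F(X_0+\Delta)\le F(X_0)$. As in \cite{RFP}, write $\Delta_{[j]}=\Delta_j'+\Delta_j''$, where $\Delta_j''$ is the part orthogonal to both the row and the column space of $(X_0)_{[j]}$. Then $\Delta_j'$ has rank at most $2r$ and Euclidean norm at most $|\Delta|$, and
$$\|(X_0+\Delta)_{[j]}\|_p^p\ge\|(X_0)_{[j]}\|_p^p+\|\Delta_j''\|_p^p-\|\Delta_j'\|_p^p.$$
Summing over $j$ shows that $F(\Delta)\le2\sum_j\|\Delta_j'\|_p^p\le2K(2r)^{1-p/2}|\Delta|^p$. By (F2), it suffices to show that
$$\Omega=\{\Delta:|\Delta|=1,\ \|\Delta_{[j]}\|_p\le Cr^\theta\text{ for all }j\}$$
has Gaussian width at most $C\sqrt{m^{(p)}}$.

\emph{Tensors of a given rank.} For Gaussian $G$, let $W(s)=\sup\{\ip GY:Y\in\mathfrak U_s,\ |Y|\le1\}$. The balanced unfolding gives $\E W(s)\le2\sqrt{sn^k}$.

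A covering argument as in \cite{MHWG,RSS} gives a second bound. Let the nonzero columns of $O_j\in\R^{n^j\times s}$ be an orthonormal basis of the column space of $Y_{[j]}$, and set $O_0=1$ and $O_K=\mathrm{vec}(Y)$. Then $O_j=(O_{j-1}\otimes I_n)V_j$, where $\|V_j\|\le1$ and $V_j$ has at most $ns^2$ entries. On such matrices, $O_K$ is $1$-Lipschitz in each $V_j$ for the operator norm. So the covering number at scale $\eps$ is at most $(3K/\eps)^{Kns^2}$, and Dudley's inequality gives $\E W(s)\le Cs\sqrt n$.

Put $s_i=2^ir$. If $\theta\le1$, the geometric mean of the two bounds with weights $2-2\theta$ and $2\theta-1$ gives $\E W(3s_i)\le C2^{i\theta}\sqrt{m^{(p)}}$. If $\theta>1$, the second bound alone gives the same estimate. Each $W(s)$ is $1$-Lipschitz in $G$, so it has variance at most one. Hence $\Xi=\sup_{i\ge0}2^{-i\theta}W(3s_i)$ satisfies
$$\E\Xi\le C\sqrt{m^{(p)}}+\sum_{i\ge0}2^{-i\theta}\le C\sqrt{m^{(p)}}.$$

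\emph{Summing over ranks.} Fix $\Delta\in\Omega$, and let $\tau_j(s)$ be the Euclidean distance from $\Delta_{[j]}$ to the matrices of rank at most $s$. By \cite[Theorem 2.2]{Ose}, there is $\Delta^{(i)}\in\mathfrak U_{s_i}$ with $|\Delta-\Delta^{(i)}|\le\sum_j\tau_j(s_i)$. We have $\Delta^{(i+1)}-\Delta^{(i)}\in\mathfrak U_{3s_i}$, and $\Delta^{(i)}=\Delta$ for large $i$. Telescoping from $i=1$ gives
$$\ip G\Delta\le\Xi\Bigl(K+2\sum_j\sum_{i\ge1}2^{i\theta}\tau_j(s_i)\Bigr).$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta_{[j]}$. Then $\tau_j(s_i)\le\sum_{l\ge i}s_l^{1/2}\sigma_{s_l}$. Exchanging the sums and using $p<1$,
$$\sum_{i\ge1}s_i^\theta\tau_j(s_i)\le C\sum_{l\ge1}s_l^{1/p}\sigma_{s_l}\le C\Bigl(\sum_{l\ge1}s_l\sigma_{s_l}^p\Bigr)^{1/p}\le C\|\Delta_{[j]}\|_p\le Cr^\theta.$$
Thus $\ip G\Delta\le C\,\Xi$ uniformly on $\Omega$, which gives the required width. $\square$

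\end{document}
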